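# CARET analysis of multithreaded programs with reentrant locks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic Pushdown Networks (DPNs) model recursive programs that create threads. Single-indexed CARET model checking is decidable for DPNs with nested, non-reentrant locks. Reentrant locks give each thread unbounded counters in addition to its stack, and Bonnet, Chadha, Madhusudan and Viswanathan left open whether even pairwise reachability is decidable when such locks are nested. We show that both problems are decidable for DPNs with finitely many reentrant locks, provided that the outermost critical sections of every local run are nested. This holds if releasing a lock that one does not hold is always impossible, and also if it is always ignored. Mixing these two conventions makes model checking undecidable. The proofs combine the decidability of reachability in pushdown vector addition systems with a new structural consequence of nesting. For nested programs that never attempt a faulty release, model checking is EXPTIME-complete, and polynomial when the specification and the number of locks are fixed.

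## 1 Introduction

Pushdown systems (PDSs) are the usual model of sequential programs with recursive procedures. Dynamic Pushdown Networks (DPNs) [7] extend them to multithreaded programs: every thread is a PDS, and a step of one thread may start another. Model checking is undecidable for double-indexed properties, which relate the states of two threads [10]. One therefore considers single-indexed properties, which assign one formula to each kind of thread. Song and Touili decided these properties for LTL [20], including in the presence of nested locks [21]. Nguyen and Touili [16] extended this to CARET [1], a logic that can follow a call to its return, and used it to specify concurrent malware.

These results on locks assume that a thread never acquires a lock it already holds. However, Java's `ReentrantLock`, the recursive mutexes of POSIX and the mutexes of Windows are *reentrant*. Their owner may acquire them again, and frees them only after as many releases as acquisitions. These operations need not follow the procedure structure, so a thread has a stack and one unbounded counter per lock. Bonnet, Chadha, Madhusudan and Viswanathan [5, Section 5] asked whether pairwise reachability is decidable for nested reentrant locks, already with a fixed number of threads.

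Model checking raises a further difficulty. Other threads can use a lock forever only if its counter returns to zero infinitely often. A reachability algorithm can impose only a bounded number of zero tests, and a stack with unrestricted zero tests is Turing powerful. Searching for periodic runs does not suffice either, since there may be none (Section 4).

We solve both problems. Throughout, the set of locks is finite, and every thread of a global run takes infinitely many steps, possibly idle ones, as in [16]. We call a network *nested* if, in every local run, the outermost critical sections are nested. Inner acquisitions and releases may come in any order. A release of a lock that the thread does not hold is *faulty*. Our results are the following.

1. Single-indexed CARET model checking of nested networks is decidable if faulty releases cannot be executed (Theorem 3), and also if they have no effect (Theorem 4). So is pairwise reachability (Corollary 1), which answers the question of [5].
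2. For nested networks that never attempt a faulty release, model checking is EXPTIME-complete. It is polynomial for a fixed specification and a fixed number of locks (Theorem 5).
3. Nestedness is decidable under either convention (Proposition 2). Model checking becomes undecidable if the conventions are mixed, or if one searches for a nested run of an arbitrary network (Theorem 6).

The first item relies on the decidability of reachability in pushdown vector addition systems with states (PVASS) [9], and we give no complexity bound for it. The main new ingredient concerns infinite runs. Nesting forces the counter vectors from which a thread can free its temporarily held locks to lie on finitely many rays (Lemma 6). Along a ray, the existence of infinitely many returns to zero reduces to emptiness and unboundedness questions about finite runs (Lemma 7).

**Related work.**

[11,10] analyse nested non-reentrant locks by means of acquisition histories, and [13,21,15] extend this method to dynamic thread creation. Our scheduling lemma (Lemma 3) is a variant of these characterizations, and is closest to [15, Lemma 11].

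[12,17] handle reentrant monitors whose scope follows the procedure structure, so that ownership can be read from the stack. [5] shows that pairwise reachability is undecidable for reentrant locks under contextual locking, a discipline incomparable with nesting. [4] decides the context-bounded version of that problem.

[3] decides reachability for PVASS with one counter, and [9] does so in general. [14] provides the well-quasi-order on runs that we use, and [2] uses such orders to decide unboundedness. Given [9], the answer to the question of [5] follows fairly directly from acquisition histories. Infinite runs need the additional arguments of Sections 5.3 and 6.

## 2 The logic CARET

A CARET formula [1] is read on an infinite word over $2^{AP}\times\{call,ret,int\}$. A position $i$ has up to three successors:

- its *global* successor is $i+1$;
- its *abstract* successor is $i+1$ if $i$ is tagged $int$, and the position after the matching $ret$ if $i$ is a call that returns;
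- its *caller* successor is the innermost call that is pending at $i$, if there is one.

With $b\in\{g,a,c\}$ naming these successors and $e\in AP\cup\{call,ret,int\}$, formulas are given by
$$\psi ::= e \mid \neg\psi\mid \psi\vee\psi\mid X^b\psi\mid \psi\,U^b\,\psi .$$
The operators $X^b$ and $U^b$ are "next" and "until" along the successor $b$. The operators $F^b$ and $G^b$ are derived as usual.

A *labelled PDS* has finitely many rules of the forms
$$p\gamma\xrightarrow{call}p'\gamma'\gamma'',\qquad p\gamma\xrightarrow{ret}p',\qquad p\gamma\xrightarrow{int}p'\gamma',$$
where $p,p'$ are control locations and $\gamma,\gamma',\gamma''$ are stack symbols. Control locations are labelled by subsets of $AP$, so each infinite run yields a word as above. The *head* of a configuration is its control location together with its top symbol. We need only the following property of CARET.

**Theorem 1** ([1]; see also [16, Lemma 1]). *Given a labelled PDS $\mathcal P$, a configuration $c$ and a CARET formula $\psi$, one can compute a Büchi PDS with an initial configuration, each of whose rules either copies a rule of $\mathcal P$ or is silent, with the following property. Erasing silent rules maps its finite runs to runs of $\mathcal P$ from $c$, and maps its accepting runs onto the infinite runs from $c$ that satisfy $\psi$. The construction takes time $(|\mathcal P|+|c|)^{O(1)}2^{O(|\psi|)}$.*

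## 3 DPNs with Reentrant Locks (RL-DPNs)

### 3.1 Definitions

**Definition 1.** An *RL-DPN* is a tuple $\mathcal M=(\mathbb L,\mathcal P_1,\dots,\mathcal P_n,c_0)$. Here $\mathbb L$ is a finite set of locks, the $\mathcal P_i$ are labelled PDSs with disjoint control locations, and $c_0$ is a configuration of one of them. Every rule also carries an action $nop$, $acq(l)$ or $rel(l)$, with $l\in\mathbb L$. A rule may also carry a suffix $\triangleright\,c$, where $c$ is a configuration of some $\mathcal P_j$.

A rule with suffix $\triangleright\,c$ starts a new *instance* from $c$, holding no lock. Let $\mathcal D$ consist of $c_0$ and all these configurations $c$. To model several initial threads, we let $c_0$ start them.

A *local configuration* is a PDS configuration together with a *count vector* $x\in\mathbb N^{\mathbb L}$. The lock $l$ is *held* if $x(l)>0$. The action $acq(l)$ increments $x(l)$, and $rel(l)$ decrements it if it is positive. For a faulty release, where $x(l)=0$, we consider two semantics:

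- in the *strict* semantics, as in [5], the rule cannot be executed;
- in the *lenient* semantics, the rule is executed and $x$ is unchanged.

A *local run* is a finite or infinite sequence of steps from $(c,0)$, with $c\in\mathcal D$, in which other instances are disregarded. A *global run* starts with one instance at $(c_0,0)$ and interleaves steps of the existing instances, subject to two conditions. An instance executes $acq(l)$ only when no other instance holds $l$, and every instance takes infinitely many steps. The local runs of the instances, arranged by creation, form the *run tree*.

**Nested ownership.** At a position of a local run, a held lock $l$ is *older* than a held lock $l'$ if $l$ has been held without interruption for longer. A step *frees* $l$ if it changes $x(l)$ from $1$ to $0$.

**Definition 2.** A local run is *nested* if it never frees a lock while holding a younger one. An RL-DPN is *nested* if all its local runs are nested.

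The usual requirement, that each release match the latest unmatched acquisition, implies this condition. We call a position *quiet* if no lock held there is ever freed afterwards.

**Lemma 1.** *An infinite nested run has infinitely many quiet positions. If a step acquires a lock that is not held and is never freed afterwards, then the position before this step is quiet.*

*Proof.* Consider a position that is not quiet. Let $l$ be the oldest lock held there that is freed later. Just after $l$ is next freed, no younger lock is held. The older ones are never freed, by the choice of $l$. So that position is quiet.

For the second claim, every lock held before the step remains older than the acquired lock, and so cannot be freed. ∎

### 3.2 Single-indexed CARET for RL-DPNs

A *specification* is a tuple $\varphi=(f_1,\dots,f_n;g_1,\dots,g_w)$ of CARET formulas. The network $\mathcal M$ *satisfies* $\varphi$ if it has a global run in which

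- the local run of every instance of $\mathcal P_i$ satisfies $f_i$, and
- there are $w$ distinct instances whose local runs satisfy $g_1,\dots,g_w$, respectively.

The case $w=0$ is the single-indexed model-checking problem of [16]. With $w=1$ we can ask whether some instance in some run violates its formula, and so check that *all* runs satisfy a single-indexed formula. Pairwise reachability uses $w=2$.

## 4 Applications

Consider an email worm of the kind specified in [16]. Suppose that a scanning thread walks the file system recursively and locks an address list in each directory. A mailing thread locks the same list before it sends a message. Their persistent activity is described by
$$G^gF^g\,call(\mathit{FindFirstFile})\qquad\text{and}\qquad G^gF^g\big(call(\mathit{connect})\wedge F^a\,call(\mathit{send})\big).$$
If the lock is modelled as non-reentrant, the scanner blocks on itself and the behaviour is missed. Moreover, binary code acquires and releases locks through separate API calls, so block structure cannot be assumed. Whether both formulas can hold depends on whether the scanner's count can return to zero infinitely often.

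The following program shows why this is delicate.

```
main:    spawn worker;  loop { T(); acq(l) }
T():     either return, or { rel(l); T(); acq(l) }
worker:  loop { acq(l); rel(l) }
```

It has one lock, so it is nested. In the strict semantics, `main` starts iteration $i$ with count $i$. The worker can obtain the lock during this iteration only if `T` recurses to depth $i$. Global runs exist, but the local run of `main` is not ultimately periodic in any of them.

## 5 Single-indexed CARET model-checking for RL-DPNs

Section 5.2 reduces model checking, under either semantics, to a problem about one thread. Section 5.3 solves that problem for the strict semantics.

### 5.1 Counting Büchi pushdown systems

**Definition 3.** A *counting Büchi PDS* (CBPDS) $\mathcal B$ is a Büchi PDS with an initial configuration, whose rules carry lock actions, together with sets $Z_1,\dots,Z_s\subseteq\mathbb L$. Each control location has a *stage* in $\{0,\dots,s\}$. The initial location has stage $0$, and accepting locations have stage $s$. A rule either preserves the stage or is a *test*. A test has action $nop$, moves from some stage $i-1$ to stage $i$, and requires all counts in $Z_i$ to be zero.

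Runs start with count vector $0$, and nestedness is defined as before. For $Z\subseteq\mathbb L$, a run is *$Z$-recurrent* if it is infinite and accepting, and has infinitely many positions where all counts in $Z$ are zero. The *recurrence problem* asks whether $\mathcal B$ has a $Z$-recurrent run.

**Paths, loops and ladders.** A *path* from a head $h=p\gamma$ is a sequence of rules without tests that can be applied to the configuration $p\gamma$ when counts are disregarded. It can then be applied, disregarding counts, to any configuration with head $h$. A *loop* at $h$ is a nonempty path from $h$ that ends with head $h$. It is *accepting* if it visits an accepting location.

The *effect* $\delta(\sigma)\in\mathbb Z^{\mathbb L}$ of a path counts acquisitions minus releases. We write $x_N$ for the restriction of a vector $x$ to a set $N$.

Every infinite run has infinitely many positions after which the stack is never lower. In a $Z$-recurrent run, Dickson's lemma lets us choose infinitely many such positions after the last test so that:

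- they have the same head $h$;
- their count vectors are nondecreasing;
- between any two of them, the run executes an accepting loop at $h$ and passes a position where all counts in $Z$ are zero.

We call such a sequence a *$Z$-ladder*. Every infinite subsequence of a ladder is a ladder.

**Definable sets.** Take a context-free grammar whose terminals are vectors of $\mathbb Z^d$. Its *outputs* are the sums of those generated words whose prefix sums all lie in $\mathbb N^d$. A set is *definable* if it is the projection of such a set of outputs onto some coordinates.

**Theorem 2** ((a)–(c): [14, Sections 3 and 4]; (d): [9]).

(a) *Definable sets include the Presburger sets, and are effectively closed under product, projection and intersection.*

(b) *Every definable set is a finite union of sets $b+P$, where $P\subseteq\mathbb N^d$ contains $0$ and is closed under addition.*

(c) *The derivation trees of outputs, annotated with their counter values, carry a decidable well-quasi-order. If a tree with output $x$ is below a tree with output $y$, then $x\le y$, and $x+i(y-x)$ is an output for every $i\in\mathbb N$.*

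(d) *Emptiness of definable sets is decidable.*

A set of vectors is *unbounded* if, for every $i$, it contains a vector all of whose coordinates are at least $i$. In dimension zero this just means nonempty. The next lemma is known [2], and we recall the argument.

**Lemma 2.** *Unboundedness of definable sets is decidable.*

*Proof.* If the set is not unbounded, we find a suitable $i$ by (a) and (d). By (c), the set is unbounded iff there are two comparable trees whose outputs increase strictly in all the retained coordinates. We run both searches in parallel. ∎

We obtain definable sets from $\mathcal B$ as follows. Consider its finite strict runs with a fixed number of marked positions. For each mark and each test, keep a separate copy of the counters, which is updated up to that position and then frozen. The update sequences form a context-free language, and the tests become Presburger conditions. Hence the tuples of count vectors at the marks form a definable set.

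We may also require the rules between two marks to form a path or an accepting loop, by flagging the top cell of the stack. We may require a lock to stay held between two marks, by using a further copy that is decremented once at the first mark.

### 5.2 From CARET model checking to the recurrence problem

**Scheduling.** A *plan* is a sequence $l_1,\dots,l_m$ of distinct locks, where $m\ge0$. It lists the locks that will be kept forever, in the order in which they are taken. Let $K_j=\{l_1,\dots,l_j\}$.

Let $O\subseteq K_m$ be the set of locks that a given instance may keep. An *$O$-cutting* of its infinite local run is a factorization $\pi_0\pi_1\pi_2\cdots$ into finite, possibly empty *blocks*. The block $\pi_j$ has *phase* $\min(j,m)$. We require:

- **(C1)** a block of phase $j$ acquires no lock of $K_j\setminus O$;
- **(C2)** at the end of a block of phase $j$, every held lock belongs to $K_j\cap O$.

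Intuitively, these conditions allow blocks to be executed atomically, phase after phase.

**Lemma 3.** *Let $\mathcal M$ be nested. Consider a tree of infinite local runs whose root starts at $c_0$, and in which each spawning step has exactly one child, starting at the spawned configuration. It is the run tree of a global run iff there are a plan, pairwise disjoint sets $O_t$, and an $O_t$-cutting for each instance $t$, such that:*

- **(C3)** *an instance spawned in phase $j$ has only empty blocks in phases below $j$;*
- **(C4)** *only finitely many instances are spawned in phases below $m$.*

*Proof.* ($\Rightarrow$) Let $l_1,\dots,l_m$ be the locks that some instance eventually holds forever. Order them by the times $T_1<\dots<T_m$ of the steps that begin these final holdings. Let $O_t$ consist of those kept by $t$.

Cut each local run at all its quiet positions. By Lemma 1, the pieces are finite. Give a piece the phase $j$ equal to the number of $T_i$ that are at most the time of its first step. For each instance and each $j<m$, merge its pieces of phase $j$ into one block.

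From time $T_j$ on, only their keepers acquire $l_1,\dots,l_j$. This gives (C1). A lock held at the end of a piece of $t$ is some $l_i\in O_t$. By Lemma 1, its final acquisition is the first step of this piece or of an earlier one. Hence $i\le j$, which gives (C2).

Condition (C3) holds because a child moves only after it is spawned. Condition (C4) holds because only finitely many pieces start before $T_m$.

($\Leftarrow$) Execute the blocks atomically. First run those of phases $0,\dots,m-1$, phase by phase, with parents before children. By (C3) and (C4), only finitely many of these are nonempty. Then run the blocks of phase $m$, serving the instances from a FIFO queue.

While a block of $t$ of phase $j$ runs, every other instance $t'$ is at its start or at the end of a block of phase at most $j$. By (C2), $t'$ holds only locks of $K_j\cap O_{t'}\subseteq K_j\setminus O_t$. By (C1), the block acquires none of them. ∎

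**Spawning new instances.** Fix a plan. The set $T$ of *tokens* consists of the locks of $K_m$ and one token for each of $g_1,\dots,g_w$. A *type* is a triple $(c,j,B)$ with $c\in\mathcal D$, $0\le j\le m$ and $B\subseteq T$. It describes an instance that is born in phase $j$ and shares the tokens $B$ with its descendants. A type is *late* if $j=m$ and $B=\emptyset$, and *early* otherwise.

For a set $S$ of types, let $\Phi(S)$ contain $(c,j,B)$, where $c$ belongs to $\mathcal P_i$, if the following exist:

1. a set $B_0\subseteq B$ of *kept* tokens, containing at most one formula token;
2. an infinite local run from $c$ that satisfies $f_i$ and the formula in $B_0$, if there is one;
3. a $(B_0\cap K_m)$-cutting of this run whose blocks of phase below $j$ are empty;
4. for each spawning step, a type $(c',j',B')\in S$, where $c'$ is the spawned configuration and $j'$ is the current phase, such that $B$ is the disjoint union of $B_0$ and all these sets $B'$.

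The map $\Phi$ is monotone, and a late type can have only late children. Let $S_0$ be the greatest set of late types with $S_0\subseteq\Phi(S_0)$. Let $S_{i+1}$ consist of $S_i$ and the early types in $\Phi(S_i)$. Finally, let $S^*=\bigcup_iS_i$.

**Lemma 4.** *A nested RL-DPN satisfies $\varphi$ iff $(c_0,0,T)\in S^*$ for some plan.*

*Proof.* ($\Rightarrow$) Apply Lemma 3 to a satisfying run. Let each instance $t$ keep $O_t$, and give each formula token to its designated instance. The type of an instance records its initial configuration, its phase of birth, and the tokens kept in its subtree.

The late types that occur form a set $S\subseteq\Phi(S)$, so they lie in $S_0$. There are finitely many early instances, by (C4) and because $T$ is finite. By induction from the leaves of this finite set, their types lie in $S^*$.

($\Leftarrow$) Unfold the definition of $\Phi$, using the first $S_i$ in which each type appears. Each early instance has finitely many early children, and their types appear in an earlier $S_i$. By König's lemma, there are finitely many early instances. So (C4) holds, and each token is kept by exactly one instance. Lemma 3 now gives a global run that satisfies $\varphi$. ∎

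**CBPDS computation.** To test whether $(c,j,B)\in\Phi(S)$, we try every $B_0$ and put $O=B_0\cap K_m$. We apply Theorem 1 to the conjunction of the formulas in item 2. Copied rules keep their lock actions, and silent rules get $nop$. We then modify the resulting system as follows.

- The control stores the current phase, initially $j$, and the undistributed tokens, initially $B\setminus B_0$.
- Acquisitions forbidden by (C1) are removed.
- A spawning rule chooses a type of $S$ as in item 4, and takes its tokens from the undistributed ones.
- A test moves from phase $j'<m$ to phase $j'+1$, and requires the counts outside $K_{j'}\cap O$ to be zero.
- Accepting locations must have phase $m$ and no undistributed token.

An $(\mathbb L\setminus O)$-recurrent run of this CBPDS supplies exactly the data in items 2–4. Its finite runs project to local runs of $\mathcal M$, so it is nested. There are finitely many plans and types, and we obtain:

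**Proposition 1.** *Under either semantics, model checking a nested RL-DPN with $k$ locks reduces to recurrence problems for nested CBPDSs. The reduction takes time $|\mathcal M|^{O(1)}2^{O(|\varphi|+k\log k)}$, counting each oracle call as one step.*

### 5.3 The recurrence problem in the strict semantics

Fix a nested CBPDS $\mathcal B$ and a set $Z$. Consider a $Z$-recurrent run, and let $K$ be the set of locks that it holds from some point on. Then $K\cap Z=\emptyset$. By Lemma 1, the run holds exactly $K$ infinitely often. We therefore try every set $K$ disjoint from $Z$, and put $N=\mathbb L\setminus K\supseteq Z$.

A finite run is *settled* if it has a position where it holds exactly $K$, and it frees no lock of $K$ afterwards. At its end, every held lock of $N$ is younger than every lock of $K$.

A path $\sigma$ is *safe from* a vector $x$ if, when it is executed from $x$, all counts in $N$ stay nonnegative and all counts in $K$ stay positive. It is then safe from every $y\ge x$. Appending a safe path to a settled run gives a settled run.

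The path $\sigma$ *drains* $x$ if it is safe from $x$ and some prefix of it brings all counts in $N$ to zero.

**A surplus protects older locks.** Suppose that we replay a path with a surplus of one lock. That lock stays held throughout, so nesting prevents every older lock from running out.

**Lemma 5.** *Let $\rho$ be a settled run ending with head $h$ and counts $y$. Let $\sigma$ be a path from $h$ that is safe from $x$. Suppose that $l^*\in N$ satisfies $y(l^*)>x(l^*)$. Suppose also that every $l\in N$ with $y(l)<x(l)$ is held and older than $l^*$ at the end of $\rho$. Then $\sigma$ is safe from $y$.*

*Proof.* Append the rules of $\sigma$ to $\rho$ one at a time. We show by induction that each can be executed, and that no lock older than $l^*$ at the end of $\rho$ is freed.

Suppose that the next rule releases $l$. If $l\in N$ and $y(l)\ge x(l)$, then its count is at least the corresponding count in the execution from $x$, so the rule can be executed. Otherwise $l$ is older than $l^*$, and it is still held by induction. In both cases we obtain a run of $\mathcal B$.

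Throughout, the count of $l^*$ is at least $y(l^*)-x(l^*)>0$. Since $\mathcal B$ is nested, the step frees no older lock. In particular, all locks of $K$ stay held. ∎

**Drainable vectors lie on rays.** For a head $h$, let $X_h$ be the set of all $x_N$ such that $x$ is the count vector of a settled run ending with head $h$, and some path from $h$ drains $x$. This set is definable.

A *ray* is a set $b+\mathbb Nu$, where $b$ and $u$ are nonnegative integer vectors indexed by $N$, and $u$ may be zero. Intuitively, $X_h$ cannot grow in two different directions. Otherwise, a path that drains a vector in one direction could be replayed from a vector in the other, and would free the locks in the wrong order.

**Lemma 6.** *The set $X_h$ is contained in a finite union of rays, and such a union can be computed.*

*Proof.* By Theorem 2(b), $X_h$ is a finite union of sets $b+P$. Suppose that some $P$ contains linearly independent vectors $v,v'$, and let $J$ be the support of $v+v'$. The vectors
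$$u_i=v+iv',\qquad 1\le i\le |J|+1,$$
lie in $P$, have support $J$, and are pairwise non-proportional.

For each $i$ and each integer $q\ge1$, choose a settled run ending with head $h$ and with counts $b+qu_i$ on $N$. It holds all locks of $J$. Record the youngest of them. For each $i$, some lock is recorded for infinitely many $q$. Two indices $i$ share such a lock $l^*$. Name their directions $u$ and $u'$ so that, for some $l\in J$,
$$\frac{u(l)}{u(l^*)}<\frac{u'(l)}{u'(l^*)} .$$

Take a large $q$ for which the run chosen for $b+qu$ records $l^*$. Let $y$ be its count vector, and put
$$q'=\lceil q\,u(l^*)/u'(l^*)\rceil-1 .$$
Since $b+q'u'\in X_h$, some path $\sigma$ from $h$ drains a vector $x$ with $x_N=b+q'u'$.

We have $y(l^*)>x(l^*)$. The vectors $x_N$ and $y_N$ agree outside $J$, and all other locks of $J$ are older than $l^*$. By Lemma 5, $\sigma$ is safe from $y$. A prefix of $\sigma$ has effect $-x_N$ on $N$, so $y_N\ge x_N$. But for large $q$,
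$$q'u'(l)\ \ge\ q\,u(l^*)\frac{u'(l)}{u'(l^*)}-u'(l)\ >\ q\,u(l).$$
Thus $x(l)>y(l)$, a contradiction.

Hence any two vectors of $P$ are linearly dependent, and $b+P$ is contained in a ray. To compute a cover, enumerate finite unions $R$ of rays and test whether $X_h\setminus R$ is empty, using Theorem 2(a) and (d). ∎

**Rounds.** Fix such a cover for each head. A *round* at $h$ is a pair $(x,\sigma)$ such that:

- $x$ is the count vector of a settled run ending with head $h$;
- $\sigma$ is an accepting loop at $h$ that drains $x$;
- $\delta(\sigma)\ge0$.

The round is *stable* if $\delta(\sigma)_N=0$. It *follows* the ray $b+\mathbb Nu$ if $x_N\in b+\mathbb Nu$ and $\delta(\sigma)_N\in\mathbb Nu$. Consider the following condition.

> **(R)** For some head $h$, either there is a stable round at $h$, or the rounds at $h$ that follow one ray of the cover have infinitely many different vectors $x_N$.

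The rounds in the second case need not be consecutive parts of any run. To join them, we use one of them as a pump that moves along the ray to the start of the next. The counts in $K$ need care, because they may grow at different rates in different rounds.

**Lemma 7.** *The system $\mathcal B$ has a $Z$-recurrent run iff (R) holds for some $K$ disjoint from $Z$.*

*Proof.* ($\Rightarrow$) Choose $K$ as above, so that the run is $N$-recurrent. Take an $N$-ladder that starts after the run has become settled. The restrictions to $N$ of its count vectors lie in $X_h$. Passing to a subsequence, we may assume that they lie on one ray of the cover. Consecutive positions then give rounds that follow this ray. If none is stable, their starting vectors $x_N$ are all different.

($\Leftarrow$) The loop of a stable round can be repeated forever, which gives an $N$-recurrent run. So assume that no round is stable, and that the second case holds for the ray $b+\mathbb Nu$. Then $u\neq0$. A vector $y$ has *level* $n$ if $y_N=b+nu$.

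*Choice of rounds.* By Dickson's lemma, there are rounds $(x_i,\sigma_i)$, for $i\ge0$, that follow the ray, with $x_0\le x_1\le\cdots$ and with strictly increasing levels $n_i$. Let $\sigma_i$ raise the level by $e_i\ge1$, and put $e=e_0$.

A positive power of the loop of a round again gives a round. We may therefore assume that $e$ divides every $e_i$. Passing to a subsequence, we may also assume that $n_1,n_2,\dots$ are congruent modulo $e$.

*Reserves.* Put $\delta_0=\delta(\sigma_0)_K$. Define the *reserve* of a vector $y$ of level $n$ by
$$r(y)=y_K-\frac ne\,\delta_0\ \in\ \tfrac1e\mathbb Z^K .$$
Executing $\sigma_i$ adds the fixed vector $a_i=\delta(\sigma_i)_K-(e_i/e)\delta_0$ to the reserve. Note that $a_0=0$.

Let $z_j$ be the least vector of level $n_j$ from which $\sigma_j$ is safe, and put $r_j=r(z_j)$. Then $r_j\le r(x_j)$. Moreover, $\sigma_j$ drains every vector of level $n_j$ whose reserve is at least $r_j$.

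For $i<j$, let $q_{ij}$ be the least integer with $n_i+q_{ij}e_i>n_j$. Repeating $\sigma_i$ from $x_i$ gives a settled run with counts $y=x_i+q_{ij}\delta(\sigma_i)$. The level of $y$ exceeds $n_j$ by at least $1$ and at most $e_i$. By Lemma 5, $\sigma_j$ is safe from $y$, so $(z_j)_K\le y_K$. Therefore
$$r_j\ \le\ r(x_i)+q_{ij}\,a_i+\frac{e_i}{e}\,\delta_0 .\tag{1}$$

Taking $i=0$ shows that the sequence $(r_j)$ is bounded above. Its entries lie in $\frac1e\mathbb Z$. We can thus restrict the indices $j\ge1$ to an infinite set on which each coordinate of $r_j$ is either constant or tends to $-\infty$.

For fixed $i$, we have $q_{ij}\to\infty$ as $j\to\infty$. So (1) implies that $a_i(l)\ge0$ for every $i$ and every constant coordinate $l$.

*Construction of the run.* We maintain a settled run ending with head $h$ and counts $y\ge x_0$. For some retained index $i$, the vector $y$ has level $n_i$ and reserve at least $r_i$. Initially we take $y=x_i$ for the first retained index.

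Execute $\sigma_i$, which drains $y$, and let $y'$ be the result. On every constant coordinate, $r(y')$ is still at least that constant. On the other coordinates, $r_j$ tends to $-\infty$. Hence there is a retained index $j$ such that $r_j\le r(y')$ and $n_j$ is at least the level of $y'$.

These two levels are congruent modulo $e$. Since $y'\ge x_0$, we can repeat $\sigma_0$ until the level is exactly $n_j$. This leaves the reserve unchanged and restores the invariant.

Each iteration visits an accepting location and a position where all counts in $N$ are zero. The resulting run is $N$-recurrent, and hence $Z$-recurrent. ∎

The set of starting vectors of stable rounds is definable. So is the set of levels of the rounds that follow a given ray with $u\ne0$. Condition (R) is therefore decidable, by Lemma 6, Theorem 2(d) and Lemma 2. Together with Proposition 1, this proves our main result.

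**Theorem 3.** *In the strict semantics, it is decidable whether a nested RL-DPN satisfies a given single-indexed CARET specification.*

## 6 Single-indexed CARET model-checking with lenient releases

In the lenient semantics, counts affect only tests, and smaller counts are always preferable. This permits a simpler criterion.

In a *relaxed* execution, each release either decrements a positive count or leaves the count unchanged. The lenient execution of a rule sequence is one of its relaxed executions. Its counts are at most those of any relaxed execution that starts from the same or a larger vector. In particular, it passes every test that such an execution passes. Relaxed executions use only additive updates, so they give definable sets as in Section 5.1.

Fix a CBPDS $\mathcal B$ and a set $Z$. A *triple* at $h$ consists of vectors $y,x,z\in\mathbb N^Z$ such that:

- some relaxed run ends with head $h$ and with counts $y$ on $Z$;
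- some accepting loop at $h$, restricted to the counters in $Z$, has a relaxed execution from $x$ to $z$ that passes through $0$.

For $I\subseteq Z$, let $Y_{h,I}$ be the set of all $x_I$ such that $(y,x,z)$ is a triple at $h$ with $y\le x$ and $z\le x$ on $Z\setminus I$. This set is definable.

**Lemma 8.** *In the lenient semantics, $\mathcal B$ has a $Z$-recurrent run iff some $Y_{h,I}$ is unbounded.*

*Proof.* ($\Rightarrow$) Take a $Z$-ladder whose counts on $Z$ are $x_1\le x_2\le\cdots$. Let $I$ be the set of coordinates that tend to infinity. The others are eventually constant, so the triples $(x_i,x_i,x_{i+1})$ show that $Y_{h,I}$ is unbounded.

($\Leftarrow$) Choose triples $(y_i,x_i,z_i)$ as in the definition of $Y_{h,I}$, with loops $\sigma_i$, such that $x_i$ tends to infinity on $I$. By Dickson's lemma, we may assume that $x_i$ is nondecreasing. For each $i$, we then have $y_i\le x_j$ and $z_i\le x_j$ for all large $j$.

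Execute leniently the run that leads to $y_1$. Its counts on $Z$ are at most some $x_j$. Now execute $\sigma_j$. These counts pass through $0$ and end at most at $z_j$, which is at most some $x_{j'}$. Continuing in this way gives a $Z$-recurrent run. ∎

By Lemma 2 and Proposition 1, we get:

**Theorem 4.** *In the lenient semantics, it is decidable whether a nested RL-DPN satisfies a given single-indexed CARET specification.*

*Pairwise reachability* asks whether some finite interleaving that respects the locks brings two distinct instances to given control locations $p_1$ and $p_2$ simultaneously.

**Corollary 1.** *Under either semantics, pairwise reachability is decidable for nested RL-DPNs.*

*Proof.* Put a fresh symbol at the bottom of every stack. From every control location $p$, allow an internal $nop$ step to a fresh location $\hat p$, where the instance idles forever. Label $\hat p$ with its own name. The network remains nested. Take $f_i=\mathit{true}$ for all $i$, $g_1=F^g\hat p_1$ and $g_2=F^g\hat p_2$.

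A finite interleaving that reaches $p_1$ and $p_2$ extends to a satisfying global run, by letting all instances idle. Conversely, cut a satisfying run once both designated instances idle, and erase the added steps. ∎

## 7 Release-safe networks

An RL-DPN is *release-safe* if no local run reaches a configuration where a rule $rel(l)$ matches the head while $x(l)=0$. The two semantics then coincide. We show that PVASS reachability is not needed in this case.

In a CBPDS built from such a network, every rule sequence allowed by the stack has nonnegative counts, even when tests are disregarded. Every reachable loop has nonnegative effect, since it can be repeated. We can therefore impose several zero tests by asking that the sum of the tested values be zero. This idea comes from the controlling counters of [8].

A *candidate* is a triple $(\rho,\sigma',\sigma'')$. Here $\rho$ is a finite run, with tests disregarded, that ends with some head $h$, and $\sigma=\sigma'\sigma''$ is an accepting loop at $h$. Its *cost* is the sum of:

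- the counts in $Z_i$ at the $i$-th test of $\rho$, for all $i$;
- the counts in $Z$ after $\rho\sigma'$;
- the entries of $\delta(\sigma)_Z$.

All these terms are nonnegative.

**Lemma 9.** *For a CBPDS built from a release-safe network, the recurrence problem is decidable in polynomial time.*

*Proof.* If a candidate has cost zero, then $\rho\sigma^\omega$ is $Z$-recurrent.

Conversely, take a $Z$-ladder of a $Z$-recurrent run, and let $\sigma$ be its first loop. Deleting $\sigma$ leaves a rule sequence allowed by the stack. At any later position where the counts in $Z$ were zero, they become $-\delta(\sigma)_Z$. Hence $\delta(\sigma)_Z=0$, and we obtain a candidate of cost zero.

The candidates, written with separators, are generated by a context-free grammar of polynomial size. The contribution of a rule to the cost depends only on its action, its stage, and the part of the candidate in which it occurs. So the cost is a sum of integer weights on terminals.

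Put the grammar in Chomsky normal form and remove useless nonterminals. No derivation $A\Rightarrow^+\alpha A\beta$, with $\alpha,\beta$ terminal words, has negative weight, since costs are nonnegative. The minimum cost is thus attained by a tree that repeats no nonterminal along a branch. We compute it by value iteration, with as many rounds as there are nonterminals. All numbers involved have polynomially many bits. ∎

Proposition 1 now gives an upper bound. Model checking is already EXPTIME-hard for LTL on a single PDS without locks [6]. We obtain:

**Theorem 5.** *For nested release-safe RL-DPNs with $k$ locks, single-indexed CARET model checking is EXPTIME-complete, and can be solved in time $|\mathcal M|^{O(1)}2^{O(|\varphi|+k\log k)}$.*

## 8 The role of the assumptions

Without release-safety, the strict problem is at least as hard as reachability in one-counter PVASS (compare [5]). One thread simulates the counter by a lock and idles in its final state. A second thread acquires and releases this lock forever, which forces the final count to be zero.

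The nesting assumption can be checked. A local run violates it iff there are locks $l,l'$ and positions $t<t'$ such that:

- at $t$, the lock $l$ is held and $l'$ is not;
- $l'$ is held at all positions $t+1,\dots,t'$;
- at $t'$, the lock $l$ is not held.

**Proposition 2.** *Under either semantics, it is decidable whether an RL-DPN is nested.*

*Proof.* In the strict semantics, these conditions describe a definable set, and we apply Theorem 2(d).

In the lenient semantics, we certify that a lock is not held by a relaxed counter with value zero. We certify that it is held by a strict counter, started at zero at a guessed earlier position, with positive value. Such a counter is a lower bound on the true count. It is exact if it starts at the last position where the true count was zero. The conditions again describe a definable set. ∎

Finally, two natural extensions fail. The first reduction below uses the budget technique for lossy counters [19]. A related undecidability result for resets appears in [18].

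**Theorem 6.** *Model checking against a fixed single-indexed formula is undecidable in each of the following cases:*

(a) *the network is nested, has two instances and two locks, and each release rule is individually declared strict or lenient;*

(b) *the network has one instance and two locks, uses the strict semantics, and is not assumed to be nested, but only its nested runs are considered.*

*Proof.* Take a two-counter machine that empties its counters before halting. An instance simulates the first counter on its stack and the second by the count of a lock $l$. It begins by acquiring another lock $l_0$. When the machine halts, the instance moves to an idle location labelled $halt$. Its formula is $F^g halt$.

(a) We simulate the instructions on the second counter as follows:

- an increment is $acq(l_0)\,acq(l)$;
- a decrement is $rel(l)\,rel(l_0)$, both strict;
- a zero test is a lenient $rel(l)$.

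Just before idling, the instance releases $l_0$ once.

Between instructions, $x(l_0)=1+x(l)+E$, where $E$ counts the zero tests performed while $l$ was held. Only the last release can free $l_0$, and it does so exactly when $x(l)=E=0$. Hence the network is nested.

A second instance, with formula $\mathit{true}$, acquires and releases $l_0$ forever. A satisfying global run exists iff the first instance can reach $halt$ with $l_0$ free. This happens iff the machine halts.

(b) An increment is $acq(l)$, a decrement is $rel(l)$, and a zero test is $rel(l_0)\,acq(l_0)$. The first zero test performed while $l$ is held frees $l_0$ while the younger lock $l$ is held. The nested runs are therefore exactly the faithful simulations. ∎
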